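# Line Spectral Estimation from Noisy Modulo Samples via Multi-Lag Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $K$ sinusoids from one modulo analog-to-digital converter (ADC) when their total amplitude may be $B$ times the range of the ADC. The known guarantees for higher-order differences require $\log(\text{oversampling})\cdot\log(1/\text{noise})$ to be at least of order $\log B$. We remove this trade-off by using differences with many distinct lags. First, for frequencies bounded away from zero and oversampling of order $\log B$, we unfold the samples exactly, in time polynomial in their number, under arbitrary noise of relative size $\exp(-C(\log\log B)^4)$. Second, for fixed $K$ and under a non-resonance condition that holds at almost every sampling rate, we obtain the same noise tolerance without oversampling, with samples and time polylogarithmic in $B$. Third, for the same signals in white Gaussian noise of any fixed variance, samples and time $\exp(O((\log B)^{2/3}(\log\log B)^{1/3}))=B^{o(1)}$ suffice for accurate recovery. No unfolded initial samples and no frequency grid are needed. The results are asymptotic, and the constants are not optimized.

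## I. Introduction

Line spectral estimation (LSE) asks for the frequencies and amplitudes of a few sinusoids, given noisy samples of their sum. When the components differ greatly in strength, an ordinary ADC either clips the strong ones or loses the weak ones. Unlimited sensing [2] avoids this by folding the input into $[-\lambda,\lambda)$ before quantization. The receiver must then restore the discarded multiples of $2\lambda$. How far the dynamic range can be extended depends on how the cost of this step grows with $B$, the ratio of the total amplitude to $2\lambda$.

The standard decoder takes a higher-order difference (HOD) of the samples [2], [3]. A difference of order $N$ can amplify the noise by $2^N$. For this reason Wang, Fang, Li and Leus [1] proposed LSE methods based on the first-order difference, whose guarantees require a sampling rate proportional to $B$ in the worst case. A related integer-search method appears in [5]. Yan et al. [4] sharpened the HOD analysis. At a fixed noise level their condition still requires a sampling rate polynomial in $B$, and at a fixed sampling rate it requires polynomially small noise.

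Other approaches use additional resources. Prediction-based decoders work at low rates, but they start from a run of unfolded samples or rely on decay of the signal [6]–[8]. A stationary sinusoid of large amplitude supplies neither. The exact recovery theorem of [9] needs only $6K+4$ samples, but it assumes noiseless data from four channels with an irrational ratio of thresholds. Stability for bandlimited signals of bounded energy is established in [10].

In this paper, we show that the exponential noise gain comes from repeating a single lag, and is not forced by the high order. We develop three single-channel algorithms from this observation.

1. For oversampled signals with frequencies bounded away from zero, we give a polynomial-time unfolding algorithm (Theorem 2). At oversampling of order $\log B$ it needs $O((\log\log B)^4)$ ADC bits, whereas the HOD condition needs at least of order $\log B/\log\log B$. At somewhat lower rates, its bit requirement is within a squared logarithm of the oversampling factor of what any decoder needs for this signal class (Theorem 3).
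2. For fixed $K$ and non-resonant frequencies, we remove the oversampling while keeping samples and time polylogarithmic in $B$ (Theorem 4). Given a precomputed table that depends only on $B$, the number of bits drops to $O(\log\log B)$.
3. For the same signals in independent noise, including Gaussian noise of any fixed variance, we recover the signal with $B^{o(1)}$ samples and time (Theorem 5).

We know of no earlier guarantee of these kinds for modulo samples without an unfolded start.

Several ingredients are classical. Products of differences with small norm were studied by Erdős and Szekeres [11] and Odlyzko [12], and the bound $\exp(O(\log^4N))$ is due to Belov and Konyagin [13]. We also use solutions of the Prouhet–Tarry–Escott problem [14]. Multiple lags appear in polynomial-phase estimation [15], and aliasing to low frequencies was used for modulo sampling in [16]. Our denoising step adapts the self-correction of polynomials [17] and the averaging of sparse noisy checks [18]. The new parts are the decoders, the tests that find suitable lags from folded data, and the resulting guarantees.

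Sections II and III give the notation and the model, and Section IV constructs the filters. Sections V–VII develop the three algorithms, and Section VIII concludes. Proofs are in the appendices.

## II. Preliminaries

We scale amplitudes so that $2\lambda=1$. Write $\lfloor t\rceil=\lfloor t+1/2\rfloor$. The folding operation is $t\mapsto t-\lfloor t\rceil$, and $\|t\|_{\mathbb T}=|t-\lfloor t\rceil|$. The letter $C$ denotes sufficiently large absolute constants, and logarithms are natural unless marked.

A real Laurent polynomial $H(w)=\sum_i h_iw^i$ acts on sequences by $(Hx)_m=\sum_i h_ix_{m+i}$. Its *gain* is $\|H\|_1=\sum_i|h_i|$. We write $H_q(w)=H(w^q)$, which has the same gain. A *multi-lag difference* of order $N$ is
$$H(w)=\prod_{i=1}^N(1-w^{a_i}),\qquad D=\deg H=\sum_i a_i,\tag{1}$$
with positive integer lags $a_i$.

We use two standard facts.

- *Dirichlet's theorem.* For $Q\ge4$ and real $\theta_1,\dots,\theta_K$, there is an integer $1\le q\le(7Q)^K$ such that every $q\theta_k$ is within $1/Q$ of $2\pi\mathbb Z$.
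- *Bounded differences.* Let $Z$ be a function of independent variables, and suppose that changing the $i$th variable changes $Z$ by at most $c_i$. Then each of the events $\pm(Z-\mathbb EZ)\ge t$ has probability at most $\exp(-2t^2/\sum_i c_i^2)$.

## III. Problem Formulation

Let
$$y_m=\sum_{k=1}^K\alpha_ke^{-j\theta_km},\qquad \theta_k=\omega_k\Delta T,\qquad\sum_k|\alpha_k|\le B,$$
where $\Delta T$ is the sampling interval and the bound $B\ge16$ is known. Put $L=\log B$. The real and imaginary parts are folded separately, and noise is added before or after the fold.

Our algorithms also treat the two parts separately. It therefore suffices to consider the real model
$$x_m=f_m+v_m+e_m,\qquad f_m=\sum_{k=1}^K\beta_k\cos(\theta_km+\varphi_k),\qquad 1\le m\le M,\tag{2}$$
where $\sum_k|\beta_k|\le B$, $v_m$ is noise, and $e_m$ is an unknown integer. For the given frequencies, let $\mathcal S(B)$ be the set of all such sequences $f$. This set is invariant under time shifts, and
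$$f\in\mathcal S(B)\ \Longrightarrow\ Hf\in\mathcal S\big(B\max_k|H(e^{j\theta_k})|\big).\tag{3}$$

To *unfold* the data is to compute $f_m+v_m$ for all $m\le M$. These are the samples that an ADC of infinite range would deliver under the same noise. After unfolding, any LSE method gives exactly the estimates it would give with that ideal ADC. Samples are taken to be rational numbers, and polynomial time includes polynomial dependence on their bit length.

Some frequencies must be excluded. For example, every integer multiple of $\cos(\pi m/2)$ folds to zero. When the sampling rate is unrestricted, we use the following condition.

**Assumption 1.** For a known $\gamma\in(0,1]$, we have $|1-e^{jn\theta_k}|\ge\gamma/n^2$ for all $k$ and all integers $n\ge1$.

A uniformly distributed $\theta_k$ violates this condition with probability at most $\sum_n\gamma/(2n^2)<\gamma$. Hence, for any nonzero $\omega_1,\dots,\omega_K$, almost every $\Delta T$ satisfies Assumption 1 for some $\gamma$. No separation between the frequencies is assumed.

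## IV. Higher-Order Differences with Distinct Lags

Suppose that $|\theta_k|\le1/Q$, so that the oversampling factor is at least $\pi Q$, and that $|v_m|\le\varepsilon$. For an integer filter $H$,
$$|(Hf)_m|+\|H\|_1\varepsilon<\tfrac12\ \Longrightarrow\ \lfloor(Hx)_m\rceil=(He)_m.\tag{4}$$
With $H=(1-w)^N$ this gives the HOD condition of [4], namely $BQ^{-N}+2^N\varepsilon<1/2$. That condition can hold only if
$$\log Q\cdot\log_2(1/\varepsilon)>L.\tag{5}$$

Every factor $1-w^a$ with $a\le Q/2$ shrinks the signal by at least a half. Factors with different lags peak at different frequencies, so their gains need not multiply. For example, the lags $1,1,2,3,4,5$ give
$$1-2w+w^3+w^5-2w^8+w^{11}+w^{13}-2w^{15}+w^{16},$$
a sixth-order difference of gain $12$ instead of $64$. The next theorem is a version of the Belov–Konyagin bound [13]. We give a self-contained proof because we need control of the lags and an efficient construction.

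**Theorem 1.** Let $\ell$ and $N_0$ be positive integers, and let $A=2^\ell$. There is a multi-lag difference $H$ with all lags below $A$, of order $N_0\le N\le N_0+CA\ell^2$, such that
$$\log\|H\|_1\le C\ell^2\left(N_0/A+\ell^2\right).$$
A randomized algorithm that never errs finds $H$ in expected time polynomial in $A$ and $N_0$.

*Proof:* See Appendix A.

This design is carried out once and does not depend on the data. A pigeonhole argument [14] gives filters of smaller gain, at a much higher design cost.

**Lemma 1.** For each $n\ge1$, let $D_0=\lceil Cn^2\log(n+1)\rceil$. There is a polynomial $P$ of degree below $D_0$, with coefficients in $\{0,\pm1\}$ and $P(0)=1$, such that
$$|P(e^{j\phi})|\le D_0(D_0|\phi|)^n\quad\text{for all real }\phi.\tag{6}$$
It can be found in time $2^{O(D_0)}$.

*Proof:* See Appendix A.

## V. Multi-Lag Difference-Based Approach

### A. Motivations and Algorithm Development

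We work with $H_q$ for a general $q\ge1$, since this is needed in Section VI. Rounding as in (4) determines $e$ up to an integer sequence $\kappa$ with $H_q\kappa=0$. Such a sequence is a sum of polynomials modulated by roots of unity, and it may be far larger than $f$. We isolate it with a real filter that passes $\kappa$ exactly and suppresses $f$.

Given $H$ as in (1), an amplitude bound $\bar B\ge1$ and a margin $\mu\in(0,1]$, define
$$R=\lceil\log_2(4\bar B)\rceil,\qquad T=\lceil\sqrt{8N}/\mu\rceil,\qquad\Gamma=\max\{\|H\|_1,\sqrt{2RDN}\},$$
$$F(w)=\frac1{T^2}\sum_{s,t=0}^{T-1}w^{s-t},\qquad G(w)=\Big(1-\prod_{i=1}^N\big(1-F(w^{a_i})\big)\Big)^R.$$

> **Algorithm 1** (multi-lag unfolding)
>
> **Input:** $x_1,\dots,x_M$, $H$, $q$, $\bar B$, $\mu$.
> 1. Compute $b=\lfloor H_qx\rceil$.
> 2. Solve $H_qc=b$ with $c_1=\dots=c_{qD}=0$, and set $u=x-c$.
> 3. Set $\hat\kappa_m=\lfloor(G_qu)_m\rceil$ for $qRTD<m\le qRTD+qD$. Extend $\hat\kappa$ in both directions by the recursion $H_q\hat\kappa=0$.
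> 4. Return $u-\hat\kappa$.

### B. Theoretical Analysis

**Lemma 2.** Let $f\in\mathcal S(\bar B)$, and suppose that

- (i) $|1-e^{jqa_i\theta_k}|\ge\mu$ for all $i,k$;
- (ii) $M\ge3qRTD$;
- (iii) $|v_m|<1/(4\Gamma)$ for all $m$;
- (iv) $|(H_qf)_m|\le1/4$ for $1\le m\le M-qD$.

Then Algorithm 1 unfolds the data in time polynomial in $M$.

*Proof:* See Appendix B.

The margin $\mu$ affects the number of samples but not the noise tolerance.

**Theorem 2.** Let $Q\ge4$ and $0<\gamma\le|\theta_k|\le1/Q$ for all $k$, with $K$ arbitrary. Suppose that $M\ge C(L+Q)^4/\gamma$ and
$$\max_m|v_m|\le\exp\Big(-C\log^2Q\,\Big(\frac LQ+\log^2Q\Big)\Big).\tag{7}$$
Then Algorithm 1, with parameters depending only on $B$, $Q$ and $\gamma$, unfolds the data in time polynomial in $M$.

*Proof:* See Appendix C.

For $Q$ of order $L$, the tolerance in (7) is $\exp(-C\log^4L)$, whereas (5) allows only $\exp(-\Omega(L/\log L))$. A counting argument, analogous to the rate-distortion limits discussed in [6], shows that the term $L/Q$ cannot be avoided.

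**Theorem 3.** Let $Q\ge4$, $4\pi Q\le M\le\sqrt B/3$ and $\varepsilon>2\exp(-L/(16\pi Q))$. There are two signals of the form (2), with at most $M$ frequencies, all in $[1/(2Q),1/Q]$, that produce identical data under noise bounded by $\varepsilon$ and differ by more than $2$ at some $m\le M$.

*Proof:* See Appendix C.

Thus, for unrestricted $K$ and these record lengths, the exponent in (7) is optimal among all decoders up to a factor $O(\log^2Q)$ whenever $L\ge CQ\log^2Q$.

## VI. Decimation-Based Approach

### A. Motivations and Algorithm Development

We now drop the oversampling. By Dirichlet's theorem, some $q\le(7Q)^K$ moves all $K$ frequencies to within $1/Q$ of zero, so that $H_q$ suppresses $f$. This $q$ is unknown, and folded data reveal only whether $H_qf$ is close to *integers*. The analysis shows that this weaker property already forces $H_qf$ to be close to *zero*.

If necessary, first increase $B$ to a large absolute constant. Set
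$$Q=L,\qquad\bar B=B^2,\qquad q_{\max}=\lfloor(7Q)^K\rfloor,\qquad\mu=\frac{\gamma}{(q_{\max}Q)^2}.\tag{8}$$
Take $H$ from Theorem 1 with $Q/4<A\le Q/2$ and $N_0=R$.

> **Algorithm 2** (unfolding without oversampling)
>
> **Input:** $x_1,\dots,x_M$, $B$, $K$, $\gamma$.
> 1. Find the smallest $q\le q_{\max}$ such that $\|(H_qx)_m\|_{\mathbb T}\le1/(8\Gamma)$ for all $m\le M-qD$.
> 2. Run Algorithm 1 with this $q$.

### B. Theoretical Analysis

**Theorem 4.** Let Assumption 1 hold.

(a) If $M\ge(CL)^{3K+6}/\gamma$ and $\max_m|v_m|\le\exp(-C\log^4L)$, then Algorithm 2 unfolds the data in time polynomial in $M$.

(b) For each $B$ there is a table of $O(L^2\log L)$ bits with the following property. Given the table, a variant of Algorithm 2 unfolds the data in time polynomial in $M$ whenever $M\ge L^{CK}/\gamma$ and $\max_m|v_m|\le L^{-C}$.

*Proof:* See Appendix D.

Neither noise tolerance depends on $K$ or $\gamma$. We do not claim that the table in (b) can be computed in polynomial time.

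**Remark 1.** Turán's lemma [19] states that a polynomial $P$ with $r$ nonzero terms satisfies $\max_{|w|=1}|P(w)|\le(CQ)^{r-1}\max_{|\phi|\le1/Q}|P(e^{j\phi})|$. Hence every nonzero integer filter bounded by $1/B$ on this band has gain at least $L/\log(CQ)$. For $Q$ polynomial in $L$, the gain $L^{O(1)}$ behind (b) is therefore optimal among such filters up to the value of the exponent.

## VII. Lag-Averaging-Based Approach

### A. Motivations and Algorithm Development

We finally consider noise that does not decrease with $B$.

**Assumption 2.** The $v_m$ are independent, and $\mathbb Ee^{j2\pi v_m}=\rho$ for all $m$, where $\rho\in(0,1]$ is known.

Gaussian noise of variance $\sigma^2$ has $\rho=e^{-2\pi^2\sigma^2}$. The assumption also allows an additional independent error that is uniform on $[-1/4,1/4]$, as produced by a one-bit modulo quantizer with subtractive dither.

Write the filter of Lemma 1 as
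$$P(w)=1+\sum_{i=1}^{r-1}p_iw^{t_i},\qquad p_i=\pm1,\qquad r\le D_0.$$
If $(P_sf)_m$ is small, then $-\sum_ip_ix_{m+st_i}$ is a noisy copy of $f_m$ modulo one. Averaging over about $\rho^{-2r}$ suitable lags $s$ reduces the noise before anything is unfolded. This costs $\exp(O(n^2\log n))$, while Dirichlet's theorem supplies suitable lags at a further cost $\exp(O(KL/n))$. The two costs balance at
$$n=\lceil(L/\log L)^{1/3}\rceil,\qquad\Lambda=L^{2/3}(\log L)^{1/3}.$$
The algorithm uses $W_0=\lceil e^\Lambda\rceil$ and integers $V,s_{\max},W_1,W$ of size $e^{O(\Lambda)}$, which are specified in Appendix E.

> **Algorithm 3** (recovery at a fixed noise level)
>
> **Input:** the samples $x_m$, $B$, $K$, $\gamma$, $\rho$.
> 1. For $1\le s\le s_{\max}$, compute $\Psi(s)=\frac1W\sum_{m=W_1+1}^{W_1+W}\cos\big(2\pi(P_sx)_m\big)$.
> 2. Among the $r^2V$ lags with the largest scores $\Psi(s)$, greedily choose a set $\mathcal L$ of $V$ lags whose sets $\{st_1,\dots,st_{r-1}\}$ are disjoint.
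> 3. For $m\le W_0$, compute $Z_m=\frac1V\sum_{s\in\mathcal L}\exp\big(-j2\pi\sum_ip_ix_{m+st_i}\big)$ and $\tilde x_m=\arg(Z_m)/(2\pi)$.
> 4. Apply Algorithm 2 to $\tilde x_1,\dots,\tilde x_{W_0}$, and return its output $\hat f$.

### B. Theoretical Analysis

**Theorem 5.** Under Assumptions 1 and 2, there is a constant $C_1=C_1(K,\gamma,\rho)$ such that Algorithm 3 uses at most $e^{C_1\Lambda}$ consecutive samples and time $e^{C_1\Lambda}$, including the design of all filters. With probability at least $1-1/B$,
$$|\hat f_m-f_m|\le e^{-\Lambda}\qquad\text{for all }1\le m\le e^\Lambda.$$

*Proof:* See Appendix E.

Since $\Lambda=o(L)$, the cost is smaller than every fixed power of $B$ once $B$ is large. The output is a long unfolded record with vanishing error, to which a classical LSE method can be applied.

## VIII. Conclusions

Differences of high order need not amplify noise exponentially. With distinct lags, a fixed number of non-resonant sinusoids can be unfolded without oversampling, from $O((\log\log B)^4)$-bit samples, in time polylogarithmic in $B$. Averaging over lags extends recovery to any fixed level of Gaussian noise at cost $B^{o(1)}$.

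The constants are large, and no numerical performance is claimed. The sample counts are not claimed to be optimal, and without oversampling they grow exponentially in $K$. We leave open whether polylogarithmic time is possible at a fixed noise level.

## Appendix A: Proofs of Theorem 1 and Lemma 1

*Proof of Theorem 1.* For $\ell<8$, take $H=(1-w)^{N_0}$. Let $\ell\ge8$, $J=1350(\ell+1)^2$ and $S=J(\ell+1)$. For each $n\in\{1,2,4,\dots,A\}$, draw $J$ integers uniformly from $\{0,\dots,n-1\}$, all independently. Call them $b_1,\dots,b_S$, and put
$$\psi(\theta)=\sum_{i=1}^S\sin\big((b_i+\tfrac12)\theta\big).$$

For $0<\theta\le\pi$, a term drawn at scale $n$ has mean
$$\frac{\sin^2(n\theta/2)}{n\sin(\theta/2)}\ge0.$$
If $\theta\in[\pi/A,\pi]$, some scale has $n\theta\in[\pi/2,\pi]$, and at that scale the mean is at least $1/\pi$. Thus $\mathbb E\psi(\theta)\ge J/\pi$. Since $1/\pi-1/4>1/15$, bounded differences give
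$$\Pr\{\psi(\theta)<J/4\}\le\exp\big(-J^2/(450S)\big)=e^{-3(\ell+1)}.$$

Cover $[\pi/A,\pi]$ by a grid of at most $52A$ points with spacing at most $1/(16A)$, including the endpoints. With probability above $1/2$, we have $\psi\ge J/4$ on the grid. As $|\psi'|\le2JA$, this implies
$$\psi\ge J/8\quad\text{on }[\pi/A,\pi],\tag{9}$$
with $J/16$ to spare. Finite-precision evaluation on the grid can therefore certify (9), and we redraw until it does. On $[0,\pi/A]$ every term of $\psi$ is nonnegative. Hence $\psi\ge0$ on $[0,\pi]$.

Define
$$\tilde H(w)=\prod_{i=1}^S\prod_{a=1}^{b_i}(1-w^a),$$
which has order $N_1=\sum_ib_i\le2JA$. Evaluating (9) at $\pi/A$ gives $(N_1+S/2)\pi/A\ge J/8$. For $\ell\ge8$, it follows that $N_1\ge JA/50$.

By the formula for the Dirichlet kernel,
$$\chi(\theta):=\sum_i\sum_{a=1}^{b_i}\cos a\theta=\frac{\psi(\theta)}{2\sin(\theta/2)}-\frac S2\ge-\frac S2$$
on $(0,\pi]$. The bound holds for all $\theta$ by symmetry, periodicity and continuity.

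We pass from the cosine sum to the product as in [12]. For $0<\tau<1$ and $|w|=1$, we have $|1-\tau w|^2=(1-\tau)^2+\tau|1-w|^2\ge\tau|1-w|^2$. Therefore
$$\log|\tilde H(e^{j\theta})|\le\frac{N_1}2\log\frac1\tau-\sum_{n\ge1}\frac{\tau^n}n\chi(n\theta)\le\frac{N_1}2\log\frac1\tau+\frac S2\log\frac1{1-\tau}.$$
With $\tau=N_1/(N_1+1)$, the right side is at most $\frac12+\frac S2\log(N_1+1)\le C\ell^4$. Since $\deg\tilde H\le AN_1$, the Cauchy–Schwarz inequality and Parseval's identity give $\log\|\tilde H\|_1\le C\ell^4$.

Finally, let $H=\tilde H^t$ with $t=\lceil N_0/N_1\rceil\le1+CN_0/(A\ell^2)$. Its order lies in $[N_0,N_0+N_1]$, and $\|H\|_1\le\|\tilde H\|_1^t$ gives the stated gain. ∎

*Proof of Lemma 1.* Assign to each subset of $\{0,\dots,D_0-1\}$ its power sums with exponents $0,\dots,n-1$. These vectors take at most $(D_0+1)^{n^2}<2^{D_0}$ values. Sorting therefore finds two distinct subsets with equal vectors.

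Subtract their generating polynomials, and multiply by a signed power of $w$ so that the lowest term is $1$. The result $P$ has a zero of order at least $n$ at $w=1$. The $n$th derivative of $\phi\mapsto P(e^{j\phi})$ is bounded by $D_0^{n+1}$, so Taylor's theorem gives (6). ∎

## Appendix B: Proof of Lemma 2

We first record three properties of $G$. On the unit circle, $F(w)=|T^{-1}\sum_{t<T}w^t|^2$. Hence $0\le F\le1$, $F(1)=1$, the mean of $F$ is $1/T$, and $F(w)\le4/(T^2|1-w|^2)$. Put $\Pi(w)=\prod_i(1-F(w^{a_i}))$, so that
$$0\le1-\Pi\le\min\Big\{1,\sum_iF(w^{a_i})\Big\}.\tag{10}$$

First, $1-w^a$ divides $1-F(w^a)$. Thus $H$ divides $\Pi$, and hence divides $1-G$, as Laurent polynomials.

Second, at $w=e^{jq\theta_k}$, condition (i) bounds the sum in (10) by $4N/(T^2\mu^2)\le1/2$. So $G\le2^{-R}$ there, and (3) gives $|(G_qf)_m|\le1/4$.

Third, the exponents of $G$ lie between $\pm R(T-1)D$, so $G$ has at most $2RTD$ terms. By (10), the mean of $G^2$ is at most $N/T$. The Cauchy–Schwarz inequality and Parseval's identity give
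$$\|G\|_1\le\sqrt{2RTD\cdot N/T}\le\Gamma.$$

By (iii), (iv) and (4), Step 1 yields $b=H_qe$. The leading and constant coefficients of $H$ are $\pm1$. Hence $c$ is an integer sequence, and $\kappa=e-c$ extends uniquely to a two-sided integer sequence with $H_q\kappa=0$. The first property gives $G_q\kappa=\kappa$.

Since $u=f+v+\kappa$,
$$|(G_qu)_m-\kappa_m|\le|(G_qf)_m|+\|G\|_1\max_i|v_i|<\tfrac12.$$
By (ii), Step 3 uses only available samples. It finds $qD$ consecutive values of $\kappa$, and the recursion gives the rest. The output is therefore $f+v$.

All of $N,D,R,T$ are at most $M$. The coefficients of $G$ have common denominator $T^{2NR}$, and each step of either recursion adds $O(N)$ bits. The running time is thus polynomial. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $q=1$, $\bar B=B$ and $\mu=\gamma/2$. Take $H$ from Theorem 1 with $Q/4<A\le Q/2$ and $N_0=R$. Then $\gamma\le a_i|\theta_k|\le1/2$, so
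$$\gamma/2\le|1-e^{ja_i\theta_k}|\le1/2.$$
This proves (i) of Lemma 2. It also gives $|(Hf)_m|\le B2^{-N}\le1/4$, which is (iv).

We have $N\le C(L+Q\log^2Q)$ and $D\le NQ$. Therefore $3RTD\le CLQN^{3/2}/\gamma\le C(L+Q)^4/\gamma$, which gives (ii). Theorem 1 and the inequality $\log L\le\log Q+L/Q$ give $\log(4\Gamma)\le C\log^2Q\,(L/Q+\log^2Q)$. Hence (7) implies (iii). ∎

*Proof of Theorem 3.* We may assume $\varepsilon\le2$. Use all frequencies $2\pi i/M$, with $i$ an integer, that lie in $[1/(2Q),1/Q]$. Their number $K$ satisfies $M/(8\pi Q)\le K\le M$. Take zero phases and amplitudes $\beta_k\in3\mathbb Z\cap[0,B/M]$. This gives at least $B^{K/2}\ge B^{M/(16\pi Q)}>(2/\varepsilon)^M$ signals. By orthogonality, any two have mean squared difference at least $9/2$, so they differ by more than $2$ at some sample.

Partition $(\mathbb R/\mathbb Z)^M$ into at most $(2/\varepsilon)^M$ cubes of side at most $\varepsilon$. Two of the signals fall in the same cube. The noiseless folded samples of one are then valid noisy data for the other. ∎

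## Appendix D: Proof of Theorem 4

*Part (a).* With the parameters (8), we have $N\le CL\log^2L$, $D\le NL$ and $\Gamma\le\exp(C\log^4L)$. Since $B$ exceeds a large absolute constant, $4\Gamma\le B$. Moreover,
$$4q_{\max}RTD\le Cq_{\max}^3L^4N^{3/2}/\gamma\le(CL)^{3K+6}/\gamma.$$
The hypotheses therefore give
$$M\ge4q_{\max}RTD,\qquad|v_m|\le1/(16\Gamma^2).$$
By Assumption 1, condition (i) of Lemma 2 holds for every $q\le q_{\max}$.

Let $q^*$ be given by Dirichlet's theorem. Then
$$|H(e^{jq^*\theta_k})|\le2^{-N}\le1/(4B^2)\quad\text{for all }k.\tag{11}$$
Both $H_{q^*}f$ and $H_{q^*}v$ are thus bounded by $1/(16\Gamma)$, so $q^*$ passes the test.

Now let $q$ be any value that passes, and put $f'=H_qf$. By (3), $f'\in\mathcal S(B^2)$. The test gives $\|f'_m\|_{\mathbb T}\le3/(16\Gamma)$ for $m\le M-qD$. On this range, write
$$0=f'_m+v'_m+e'_m,\qquad v'_m=\lfloor f'_m\rceil-f'_m,\qquad e'_m=-\lfloor f'_m\rceil.$$
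Thus the zero sequence is valid noisy data for $f'$. Lemma 2 applies to these data with $q^*$. Indeed, $M-qD\ge3q^*RTD$, the noise is below $1/(4\Gamma)$, and (11) gives (iv).

Algorithm 1 therefore returns $f'+v'$ on the zero input. By inspection, it returns zero on that input. Hence
$$|(H_qf)_m|=|v'_m|\le1/4\qquad(m\le M-qD).$$
This is condition (iv) for the original data and the chosen $q$. A second application of Lemma 2 proves (a).

*Part (b).* The table is the polynomial $P$ of Lemma 1 with $n=\lceil3\log_2B\rceil$. Replace $Q$ in (8) by $2D_0^2$, and let
$$H(w)=\prod_{a=1}^{D_0-1}(1-w^a)^{D_0}.$$

Let $\zeta$ be a common root of $P_1,\dots,P_{D_0}$, where $P_i(w)=P(w^i)$. Then $\zeta\ne0$, and $\zeta,\zeta^2,\dots,\zeta^{D_0}$ are roots of $P$. Two of them coincide, so $\zeta^a=1$ for some $1\le a<D_0$. The multiplicity of $\zeta$ in $P$ is below $D_0$. Hence the greatest common divisor of the $P_i$ divides $H$, and
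$$H=\sum_{i=1}^{D_0}g_iP_i,\qquad g_i\in\mathbb Q[w].$$
Reduce $g_2,\dots,g_{D_0}$ modulo $P$ and adjust $g_1$. As $D\ge D_0^2+D_0$, every $g_iP_i$ then has degree at most $D$. Such $g_i$ can be found by solving a rational linear system of polynomial size.

Modify Algorithm 2 by applying its test to each $P_{iq}x$, $i\le D_0$, at all indices where it is defined. Replace Step 1 of Algorithm 1 by
$$b=\sum_i(g_i)_q\lfloor P_{iq}x\rceil,$$
and redefine $\Gamma=\max\{D_0,\sqrt{2RDN}\}\le L^C$. The proof of Lemma 2 uses $\|H\|_1$ and (iv) only to show that $b=H_qe$. So the lemma holds for the modified algorithm, with (iv) replaced by $|P_{iq}f|\le1/4$ at all these indices, for every $i$.

By (6), $|P(e^{jiq^*\theta_k})|\le D_02^{-n}\le1/(4B^2)$, which replaces (11). As in (a), $q^*$ passes the test. For any passing $q$, the zero-input argument applies to each $f'=P_{iq}f\in\mathcal S(B^2)$ and proves the modified (iv). Finally, $4q_{\max}RTD\le L^{CK}/\gamma$ and $16\Gamma^2\le L^C$. ∎

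## Appendix E: Proof of Theorem 5

We may increase $B$ to a large constant depending on $K,\gamma,\rho$. Note that $r\le D_0\le C\Lambda$ and $n\Lambda\ge L$. Set
$$\delta=e^{-\Lambda},\qquad\delta_1=\frac\delta{2\pi4^K},\qquad\eta=\frac{\delta_1^2}{64K^2W_0},\qquad V=\lceil e^\Lambda\delta^{-2}\rho^{-2r}\rceil,$$
$$U=r^2V,\qquad s_{\max}=\lfloor U(7UD_0e^{3\Lambda})^K\rfloor,\qquad W_1=W_0+s_{\max}D_0.$$
Let $W$ be the least multiple of $W_0$ that is at least $\max\{64K^2W_1,\ e^\Lambda r^2\eta^{-2}\rho^{-2r}\}$. All these integers, and $1/\eta$, are $e^{O(\Lambda)}$, with constants depending on $K$ and $\rho$. For large $B$, Theorem 4(a) applies with $W_0$ samples and noise bound $\delta$, for either amplitude bound $B$ or $B^2$.

*1) The scores.* Since $p_i=\pm1$ and $\rho$ is real, $\mathbb E\Psi(s)=\rho^r\Psi_0(s)$, where
$$\Psi_0(s)=\frac1W\sum_{m=W_1+1}^{W_1+W}\cos\big(2\pi(P_sf)_m\big).$$
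A noise sample that occurs in $\nu$ terms changes $\Psi(s)$ by at most $2\nu/W$. Each $\nu$ is at most $r$, and their sum is $rW$, so $\sum_ic_i^2\le4r^2/W$. Outside an event of probability $2s_{\max}\exp(-e^\Lambda/2)$, we therefore have
$$|\Psi(s)-\rho^r\Psi_0(s)|\le\eta\rho^r\quad\text{for all }s\le s_{\max}.\tag{12}$$
Assume (12) from now on.

Apply Dirichlet's theorem with $Q=UD_0e^{3\Lambda}$ to obtain $q^*$. The $U$ lags $q^*,2q^*,\dots,Uq^*$ are at most $s_{\max}$. By (6), each satisfies $|(P_sf)_m|\le BD_0e^{-3n\Lambda}\le1/B$, and hence $\Psi_0(s)\ge1-\eta$. It follows from (12) that each of the $U$ highest-scoring lags satisfies
$$\Psi_0(s)\ge1-3\eta.\tag{13}$$
The equations $st_i=s't_{i'}$ allow fewer than $r^2$ values of $s'$ for each $s$. The greedy step therefore finds $V$ lags.

*2) Every chosen lag suppresses the signal.* Fix $s\in\mathcal L$ and put $d=P_sf\in\mathcal S(B^2)$. Since $1-\cos2\pi t\ge8\|t\|_{\mathbb T}^2$, (13) shows that at most $\eta W/\delta_1^2$ indices in $(W_1,W_1+W]$ have $\|d_m\|_{\mathbb T}>\delta_1$.

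Divide this interval into blocks of length $W_0$. On a block containing no such index, the zero sequence is valid data for $d$ with noise at most $\delta_1$. Algorithm 2 returns zero on the zero input. Theorem 4(a) thus gives $|d_m|\le\delta_1$ on that block. The number of $m\in[1,W]$ with $|d_m|>\delta_1$ is consequently at most
$$W_1+W_0\,\eta W/\delta_1^2\le W/(32K^2).$$

Fix $m\le W_0$. There are at least $W/(8K)$ integers $1\le h\le W/(4K)$, and for each of them the indices $m+h,\dots,m+2Kh$ lie in $[1,W]$. At most $2K\cdot W/(32K^2)=W/(16K)$ choices of $h$ meet an exceptional index. So some $h$ has $|d_{m+ih}|\le\delta_1$ for all $1\le i\le2K$.

The polynomial $\prod_k(1-2\cos(h\theta_k)w+w^2)$ annihilates the sequence $i\mapsto d_{m+ih}$. Its constant term is $1$ and its gain is at most $4^K$. Hence
$$|(P_sf)_m|\le4^K\delta_1=\delta/(2\pi)\qquad(m\le W_0,\ s\in\mathcal L).\tag{14}$$

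*3) Denoising.* The scores depend only on noise samples with index above $W_1$, whereas the $Z_m$ use only indices up to $W_1$. Condition on the former, which fixes $\mathcal L$. For each $m\le W_0$, the $V$ terms of $Z_m$ use disjoint sets of samples and are therefore independent. The term with lag $s$ has mean
$$\rho^{r-1}\exp\big(j2\pi(f_m-(P_sf)_m)\big).$$
Apply bounded differences to the real and imaginary parts, and use (14). Outside an event of probability $4W_0\exp(-e^\Lambda/4)$,
$$|\rho^{1-r}Z_m-e^{j2\pi f_m}|\le2\delta\quad\text{for all }m\le W_0.$$
Then $\|\tilde x_m-f_m\|_{\mathbb T}\le\arcsin(2\delta)/(2\pi)\le\delta/2$. Thus $\tilde x$ follows model (2) with noise below $\delta$, and Theorem 4(a) gives $|\hat f_m-f_m|\le\delta$. For large $B$, the two failure probabilities sum to less than $1/B$.

*4) Cost.* The algorithm reads at most $W_1+W+s_{\max}D_0$ samples. Finding $P$ takes time $2^{O(D_0)}$. The filter of Algorithm 2 can be found deterministically by trying all $\exp(O(\log^4L))$ draws in Appendix A. The remaining work is polynomial in the parameters above. The estimates in steps 2 and 3 have constant-factor slack, so $O(\Lambda)$ bits of precision suffice for $\Psi$ and $Z_m$. The total cost is $e^{O(\Lambda)}$. ∎
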